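# Inner Loops of Varying Length and the Asymptotic Limit of Composite Lyapunov Analysis for Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider primal-dual gradient methods with constant step sizes for smooth, strongly convex problems with linear equality constraints. The number of primal steps between dual updates may vary arbitrarily between $N$ and $RN$, for a fixed $R\in(1,\infty]$. Let $\kappa$ and $\bar\kappa$ be the primal and dual condition ratios. We prove that, as $N/\kappa\to0$, the best worst-case rate per dual update is $1-(2c_R+o(1))N/(\kappa\bar\kappa)$, where $c_R$ solves an explicit scalar equation. In particular, allowing either one or two primal steps costs a factor of order at least $\kappa$ compared with always taking one. It follows that the best rate certifiable by any Lyapunov function which primal steps do not increase is $1-(2c_\infty+o(1))N/(\kappa\bar\kappa)$, with $c_\infty\approx3.045$. This class contains the composite functions of the interconnected systems approach. The lower bound comes from resonance in a scalar quadratic problem, and a new Lyapunov function shows that no other problem has an asymptotically smaller stability threshold.

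## I. Introduction

Primal-dual gradient methods [2] solve a constrained problem by descending the Lagrangian in the primal variable and ascending it in the multiplier. They are often viewed as approximate dual ascent, with the primal steps serving as an inner solver. On this view, an additional primal step should do no harm.

Kelly and Simpson-Porco [1], building on Du and Hu [3], turn this view into a method of analysis. They split the algorithm into two stable subsystems, add a Lyapunov function for each, and obtain rates for simultaneous, extrapolated and inner-loop methods. We ask how far such an analysis can be pushed. Our starting point is that a composite Lyapunov function proves more than it is asked to: its guarantee survives when extra primal steps are inserted anywhere. Its limits are therefore tied to the algorithm with inner loops of *varying* length. That model is also natural when the two updates run on different clocks, as in [7].

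For fixed inner loops, several better rates than those of [1] are known. The composite potential of Yang, Kiyavash and He [4] gives a rate $\rho$ with $1-\rho$ of order $1/(\kappa\bar\kappa)$. Alghunaim and Sayed [5] reach order $1/\bar\kappa$ with a weighted distance to the saddle point. Numerical certificates are developed in [6], and continuous-time dynamics with constant gains are treated in [8]. These works give no lower bounds for varying inner loops or for composite functions.

In one dimension and continuous time, our question reduces to a damped Hill equation, whose stability theory is classical [9]. We claim no novelty for the planar threshold. We borrow the ideas of a most destabilizing switching law, and of a Lyapunov function pieced together from first integrals, from the theory of planar switched systems [10]. Parametric resonance in a primal-dual recursion has also been studied in [11], where it is driven by non-stationary problem data. Here the problem and the step sizes are fixed.

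*Contributions:* First, we show that on ill-conditioned problems, switching between inner loops of lengths $N$ and $RN$ causes divergence for every dual step size above an explicit asymptotic threshold. Second, we show that this scalar threshold is sharp for all smooth, strongly convex objectives and all full-row-rank constraint matrices, in every dimension. This holds exactly in continuous time, and as $N/\kappa\to0$ in discrete time, where it also gives the optimal rate with its leading constant. Third, we deduce the asymptotic limit of composite Lyapunov analysis. For $N=1$ and large $\kappa$, the value of $1-\rho$ in [1] can be multiplied by about $12.2\,\bar\kappa$ and no more. We also determine, up to constants, the best rate obtainable from the particular function used in [1], [3].

## II. Background and Problem Setup

### A. Facts from Convex Analysis

All norms are Euclidean. Let $S(m,L)$ be the set of $m$-strongly convex, $L$-smooth functions. We use the following standard facts; see, e.g., [12]. If $f$ is convex and $L$-smooth, then

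$$f(x)\ge f(y)+\nabla f(y)^{\mathsf T}(x-y)+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2. \tag{1}$$

For $0<\alpha\le2/L$, the map $x\mapsto x^+=x-\alpha\nabla f(x)$ is nonexpansive, and

$$f(x)-f(x^+)\ge\alpha\left(1-\tfrac{\alpha L}2\right)\|\nabla f(x)\|^2,\qquad\|\nabla f(x^+)\|\le\|\nabla f(x)\|. \tag{2}$$

If $f\in S(m,L)$, its conjugate $f^*$ lies in $S(1/L,1/m)$, and for $\alpha=2/(m+L)$ the same map contracts with factor $\rho_{\rm g}=(L-m)/(L+m)$.

### B. The Problem Class

Fix $0<m\le L$ and $0<\sigma_{\min}\le\sigma_{\max}$. Let $\mathcal P$ be the class of problems

$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b,$$

in any dimension, where $f\in S(m,L)$ and $A$ has full row rank with singular values in $[\sigma_{\min},\sigma_{\max}]$. Each problem has a unique primal-dual solution $\xi_\star=(x_\star,\lambda_\star)$. As in [1], put

$$\kappa=\frac Lm,\qquad\bar L=\frac{\sigma_{\max}^2}m,\qquad\bar m=\frac{\sigma_{\min}^2}L,\qquad\bar\kappa=\frac{\bar L}{\bar m}\ge\kappa .$$

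### C. Primal-Dual Algorithms with Varying Inner Loops

Given $\alpha,\beta>0$ and $\tau\in[0,1]$, a *round of length* $\ell\ge1$ maps $\xi=(x_0,\lambda)$ to $\xi^+=(x_\ell,\lambda^+)$, where

$$\begin{aligned}x_{i+1}&=x_i-\alpha(\nabla f(x_i)+A^{\mathsf T}\lambda),\qquad i=0,\dots,\ell-1,\\ \tilde x&=x_{\ell-1}+\tau(x_\ell-x_{\ell-1}),\\ \lambda^+&=\lambda+\beta(A\tilde x-b).\end{aligned}\tag{3}$$

Repeating one round gives the methods of [1]: the simultaneous method ($\ell=1$, $\tau=0$), the extrapolated method ($\ell=1$), and the inner-loop method ($\ell=N$, $\tau=0$).

Throughout, $N\ge1$ is an integer and $R\in(1,\infty]$. When $R$ is finite, $RN$ is assumed to be an integer. A *schedule* is a sequence of integers $\ell_k\in[N,RN]$, and $\xi^k$ is the state after $k$ rounds. The worst-case rate is

$$\rho_{N,R}(\alpha,\beta,\tau):=\sup\ \limsup_{k\to\infty}\|\xi^k-\xi_\star\|^{1/k},$$

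where the supremum is over $\mathcal P$, all schedules and all initial states.

In the proofs we normalize the problem. Translating the variables and subtracting an affine function from $f$ gives $\xi_\star=0$, $b=0$, $f(0)=0$ and $\nabla f(0)=0$. We then replace $(f,A,\lambda,\alpha,\beta)$ by $(f/m,\ A/\sigma_{\max},\ \sigma_{\max}\lambda/m,\ \alpha m,\ \beta\bar L)$. This preserves (3) and yields

$$m=\sigma_{\max}=\bar L=1,\qquad L=\kappa,\qquad\bar m=\sigma_{\min}^2/\kappa=1/\bar\kappa .$$

### D. Known Rates

For the simultaneous method, [1] and [3] use

$$V_\omega(x,\lambda)=\|x-\nabla f^*(-A^{\mathsf T}\lambda)\|+\omega\|\lambda-\lambda_\star\|. \tag{4}$$

The rate in [1, Theorem 3.2] satisfies $1-\rho\sim1/(2\kappa\bar\kappa^2)$ as $\kappa\to\infty$.

For $\ell=\tau=1$, the potential in [4, Theorem 3.2] is a weighted sum of the primal and dual suboptimalities. After the constraint is scaled so that $\sigma_{\max}=L$, it contracts by the factor $1-1/(36\kappa\bar\kappa)$. For the same method, [5, Theorem 1] gives

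$$1-\rho\ge\frac1{8\bar\kappa}\qquad\text{for}\qquad\alpha=\frac1{2L},\quad\beta=\frac1{\bar L}. \tag{5}$$

## III. Lower Bounds via Parametric Resonance

We first find an unstable orbit in continuous time, and then transfer it to (3).

### A. The Threshold Constants

Define

$$T_-(\varepsilon)=\int_{-\infty}^0\frac{ds}{s^2-s+\varepsilon}\quad(\varepsilon>0),\qquad T_+(\varepsilon)=\int_0^\infty\frac{ds}{s^2-s+\varepsilon}\quad(\varepsilon>\tfrac14),$$

and, for $c>1/4$,

$$g_R(c)=\ln R-T_-(c/R)-T_+(c),\qquad g_\infty(c)=\ln c-T_+(c). \tag{6}$$

Each $g_R$ is continuous and strictly increasing, tends to $-\infty$ as $c\downarrow1/4$, and is positive for large $c$. We let $c_R$ be its unique zero. It depends continuously on $R\in(1,\infty)$. Numerically,

$$c_2\approx28.9,\qquad c_3\approx13.9,\qquad c_{10}\approx5.47,\qquad c_\infty\approx3.045 .$$

Partial fractions give $T_-(\varepsilon)+\ln\varepsilon\to0$ as $\varepsilon\to0$, so $g_R\to g_\infty$ pointwise as $R\to\infty$.

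**Lemma 3.1 (Resonant Orbit):** Let $R<\infty$ and $c>1/4$, and consider

$$\dot x=-(x+\lambda),\qquad\dot\lambda=\varepsilon x. \tag{7}$$

Using $\varepsilon=c/R$ for time $T_-(c/R)$, and then $\varepsilon=c$ for time $T_+(c)$, maps $(0,-1)$ to $(0,e^{g_R(c)/2})$.

*Proof:* While $x>0$, the ratio $\zeta=1+\lambda/x$ satisfies $\dot\zeta=\zeta^2-\zeta+\varepsilon$. It runs from $-\infty$ to $0$ in the first phase, and from $0$ to $+\infty$ in the second. The orbit therefore ends with $x=0$ and $\lambda>0$.

Within each phase, $Q=\varepsilon x^2+x\lambda+\lambda^2$ satisfies $\dot Q=-Q$. At the switch $x+\lambda=0$, so $Q=\varepsilon x^2$ is multiplied by $R$. Since $Q=\lambda^2$ at both ends, the claim follows. ∎

### B. Divergence Above the Threshold

**Theorem 3.2 (Divergence):** Fix $R\in(1,\infty]$ and $c>c_R$. There is $\delta=\delta(R,c)>0$ with the following property. If

$$N\alpha m\le\delta,\qquad\beta\bar L\ge cN\alpha m,\qquad\tau\in[0,1],$$

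then (3) diverges geometrically on the scalar problem $f(x)=mx^2/2$, $A=\sigma_{\max}$, $b=0$, for some periodic schedule and some initial state. For finite $R$, the schedule uses only the lengths $N$ and $RN$.

For example, the step sizes (5) give convergence when every round has length one. For all large $\kappa$, the same step sizes give divergence if a second primal step is added to suitably chosen rounds.

*Proof:* If $R=\infty$, then $g_{R'}(c)>0$ for a large integer $R'$, so it suffices to treat finite $R$. A round acts on $(x,\lambda)$ through the matrix

$$\begin{bmatrix}\theta&-(1-\theta)\\ \beta\theta'&1-\beta(1-\theta')\end{bmatrix},\qquad\theta=(1-\alpha)^\ell,\quad\theta'=(1-\alpha)^{\ell-1}(1-\tau\alpha). \tag{8}$$

Suppose the theorem fails. Then there is a sequence of parameters with $h:=N\alpha\to0$ and $\beta\ge ch$, along which every finite product of the matrices for $\ell=N$ and $\ell=RN$ has spectral radius at most one. Put

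$$t=\sqrt{\beta h},\qquad\nu=\sqrt{h/\beta}\le c^{-1/2},\qquad\vartheta=(1-\tau)/N .$$

In the coordinates $(x,\hat\lambda)=(x,\nu\lambda)$, the matrix for $\ell=rN$, $r\in\{1,R\}$, is

$$M_r=I+\begin{bmatrix}-r\nu t\,(1+o(1))&-rt\,(1+o(1))\\ t\,(1+o(1))&-(r-\vartheta)t^2(1+o(1))\end{bmatrix},$$

where $\nu t=h\to0$. Pass to a subsequence on which $(t,\nu,\vartheta)\to(t_0,\nu_0,\vartheta_0)$, with $t_0\in[0,\infty]$. The spectral radius is continuous, so any limit of products also has spectral radius at most one.

*Case $t_0=0$.* For each $s>0$ we have $M_r^{\lfloor s/t\rfloor}\to e^{sB_r}$, where

$$B_r=\begin{bmatrix}-r\nu_0&-r\\1&0\end{bmatrix}.$$

If $\nu_0>0$, then after rescaling time and $\hat\lambda$, $B_r$ generates (7) with $\varepsilon=\nu_0^{-2}/r$. Since $\nu_0^{-2}\ge c>c_R$, Lemma 3.1 gives a limit of products with an eigenvalue below $-1$.

If $\nu_0=0$, the flow of $B_r$ conserves $x^2+r\hat\lambda^2$. A quarter turn with $B_R$ followed by a quarter turn with $B_1$ maps $(0,-1)$ to $(0,\sqrt R)$. This gives the eigenvalue $-\sqrt R$.

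*Case $t_0=\infty$.* Since $R-\vartheta\ge R-1>0$, the trace of $M_R$ tends to $-\infty$.

*Case $0<t_0<\infty$.* The limit $\bar M_r$ of $M_r$ has determinant $1+\vartheta_0t_0^2$, which forces $\vartheta_0=0$. Then

$$\bar M_r=\begin{bmatrix}1&0\\t_0&1\end{bmatrix}\begin{bmatrix}1&-rt_0\\0&1\end{bmatrix},\qquad\operatorname{tr}\bar M_r=2-rt_0^2 .$$

If $t_0\ge2$, then $\operatorname{tr}\bar M_R<-2$. Otherwise $\bar M_1$ is similar to a rotation, so $\bar M_1^{-1}$ is a limit of positive powers of $\bar M_1$. Hence $\bar M_1(\bar M_1^{-1}\bar M_R)^j$ is a limit of products. Its trace is $2-(1+j(R-1))t_0^2$, which is below $-2$ for large $j$.

Each case gives a contradiction. ∎

### C. A Bound on the Rate

**Theorem 3.3 (Rate Lower Bound):** Fix $R\in(1,\infty]$ and $\eta\in(0,\frac12)$. There is $\delta=\delta(R,\eta)>0$ such that, if $N/\kappa\le\delta$, then for all $\alpha,\beta>0$ and $\tau\in[0,1]$,

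$$1-\rho_{N,R}(\alpha,\beta,\tau)\le\frac{1+\eta}{1-\eta}\cdot\frac{2(c_R+\eta)N}{\kappa\bar\kappa}.$$

Three quadratic problems produce this bound. The first limits $\alpha$, the second limits $\beta/\alpha$, and the third converts a small $\beta$ into a slow rate.

*Proof:* We may assume $\rho_{N,R}<1$. For $f(x)=\kappa\|x\|^2/2$ on $\mathbb R^2$ and $A=[1\ \ 0]$, each primal step multiplies the second coordinate by $1-\alpha\kappa$. Hence $\alpha<2/\kappa$ and $h:=N\alpha<2\delta$. For small $\delta$, Theorem 3.2 gives $\beta<(c_R+\eta)h$.

Now take $f(x)=L'x^2/2$ with $L'=(1-\eta)\kappa\ge1$, $A=\sigma_{\min}$, and $\ell_k\equiv N$. After rescaling $\lambda$, the round matrix is (8) with $\alpha$ replaced by $\alpha L'$ and $\beta$ replaced by $\gamma=\beta/((1-\eta)\bar\kappa)$. Its characteristic polynomial, evaluated at $1-s$, is

$$s^2-s\big(1-\theta+\gamma(1-\theta')\big)+\gamma(1-\theta).$$

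Since $\alpha L'<2(1-\eta)$, we have $\theta'\le1$ and $1-\theta\ge\min\{2\eta,1-e^{-h}\}\ge h/2$ for small $\delta$. The polynomial is positive at $s=0$. At $s=(1+\eta)\gamma$ it is at most

$$\gamma\big[(1+\eta)^2\gamma-\eta(1-\theta)\big],$$

which is negative for small $\delta$ because $\gamma=O(h/\kappa)$. So there is an eigenvalue in $(1-(1+\eta)\gamma,1)$. The bounds on $\beta$ and $\alpha$ complete the proof. ∎

## IV. Matching Rates via a Two-Variable Lyapunov Function

We now show that the scalar problem determines the threshold. The idea is to follow only two numbers besides $\|\lambda\|$: a squared primal distance $Y$ and a Lagrangian value $F$. For the scalar problem, $Y=x^2$ and $F=x^2/2+\lambda x$, and

$$\zeta=\tfrac12+F/Y$$

is the ratio used in Lemma 3.1. For a general problem, convexity turns the scalar equations for $(Y,F)$ into inequalities of the right sign.

### A. Construction of the Function

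For a function $\varphi$ on $\mathbb R$, define

$$P_\varphi(\zeta)=\zeta\big[(\zeta-1)\varphi'(\zeta)-2\varphi(\zeta)\big],\qquad D_\varphi(\zeta)=\varphi'(\zeta)+2(\zeta-1).$$

These will measure the effects of primal and dual motion, respectively.

**Lemma 4.1 (Profile):** Let $0<c<c_R$. Put $\mathcal I=[c/R,c]$ if $R<\infty$, and $\mathcal I=\{c\}$ if $R=\infty$. There are $\mu>0$ and a smooth, nonnegative, nondecreasing $\varphi$, with $\varphi'$ compactly supported, such that

$$P_\varphi(\zeta)+\varepsilon D_\varphi(\zeta)\le-\mu(1+|\zeta|)\qquad\text{for all }\zeta\in\mathbb R,\ \varepsilon\in\mathcal I. \tag{9}$$

If $R=\infty$, then in addition $P_\varphi\le0$ everywhere, and $\varphi=0$ on $(-\infty,\zeta_0]$ for some $\zeta_0>0$.

*Proof:* *Step 1: a critical profile.* If $R=\infty$, let $\varepsilon_-=0$ and $\varepsilon_+=c_\infty$. Otherwise choose $R'>R$ with $c_{R'}>c$, and let $\varepsilon_+=c_{R'}$ and $\varepsilon_-=\varepsilon_+/R'$. In both cases, a number $s<1$ slightly larger than $c/\varepsilon_+$ satisfies $\mathcal I\subset(s\varepsilon_-,s\varepsilon_+)$.

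Let $\bar\varepsilon(\zeta)$ equal $\varepsilon_+$ for $\zeta\ge0$ and $\varepsilon_-$ for $\zeta<0$. Put $q(\zeta)=\zeta^2-\zeta+\bar\varepsilon(\zeta)>0$ and

$$E(\zeta)=\begin{cases}\exp\big(-\int_\zeta^\infty1/q\big),&\zeta\ge0,\\[2pt] \exp\big(\int_{-\infty}^\zeta1/q\big),&\zeta<0,\end{cases}\qquad\psi=qE-(\zeta-1)^2 .$$

For finite $R$, the one-sided limits of $qE$ at zero are $\varepsilon_+e^{-T_+(\varepsilon_+)}$ and $\varepsilon_-e^{T_-(\varepsilon_-)}$, which agree by (6). For $R=\infty$, we have $E=(\zeta-1)/\zeta$ and $\psi=0$ on $\zeta<0$, while $\psi(0)=0$ by (6). So $\psi$ is continuous. Away from zero, $(qE)'=2\zeta E$, and therefore

$$D_\psi=2\zeta E,\qquad P_\psi=-\bar\varepsilon D_\psi. \tag{10}$$

On $(0,1]$ we have $\psi'=2(\zeta E+1-\zeta)>0$. Outside $[0,1]$, comparing $1/q$ with $1/(\zeta^2-\zeta)$ gives $E=\frac{\zeta-1}\zeta e^{\Lambda}$, where $\zeta\Lambda(\zeta)\ge0$ and $\Lambda=O(|\zeta|^{-3})$ at infinity. There,

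$$\psi'=2(\zeta-1)(e^\Lambda-1)\ge0,\qquad\psi=(\zeta-1)^2(e^\Lambda-1)+\bar\varepsilon E .$$

Thus $\psi$ is Lipschitz and nondecreasing, $\psi'=O(\zeta^{-2})$ at infinity, and $\psi(\pm\infty)=\varepsilon_\pm$. In particular, $\psi\ge0$.

*Step 2: strictness.* For $\varepsilon\in\mathcal I$ and $\zeta\ne0$, (10) gives

$$P_{s\psi}+\varepsilon D_{s\psi}=-|\varepsilon-s\bar\varepsilon|\,|D_\psi|-\varepsilon(1-s)\psi' .$$

The sum $|D_\psi|+\psi'$ is at least $2|\zeta-1|$, and it is continuous and positive at $\zeta=1$. The right side is therefore at most $-3\mu(1+|\zeta|)$ for some $\mu>0$. After decreasing $\mu$, (10) also gives $P_{s\psi}\le-3\mu(1+|\zeta|)$ for $\zeta\ge1/2$.

*Step 3: smoothing.* Average the translates $s\psi(\cdot-t)$ against a smooth probability density supported in $[\zeta_0,2\zeta_0]$. Since $\psi$ and $\psi'$ are bounded, this worsens the two estimates of Step 2 by $O(\zeta_0)(1+|\zeta|)$. We keep the second estimate only for $\zeta\ge1$.

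Next, keeping the value at zero, multiply the derivative by a smooth, compactly supported cutoff with values in $[0,1]$ that equals one on $[-Z,Z]$, where $Z\ge1$. The function stays nonnegative and nondecreasing, and changes uniformly by $O(1/Z)$. The coefficient $\zeta^2-\zeta+\varepsilon$ of the derivative is nonnegative for $|\zeta|\ge1$ and $\varepsilon\ge0$. So the estimates worsen by at most $O(|\zeta|/Z)$.

Taking $\zeta_0$ small and $Z$ large gives a function $\varphi$ that satisfies (9) and has $P_\varphi\le0$ on $[1,\infty)$. The inequality $P_\varphi\le0$ is immediate on $[0,1]$. If $R=\infty$, then $\varphi$ vanishes on $(-\infty,\zeta_0]$ by construction. ∎

With this $\varphi$, set

$$W(Y,F)=Y\varphi\left(\tfrac12+F/Y\right)\quad(Y>0),\qquad W(0,F)=0,\qquad\mu_0=\min\left\{\tfrac12,\tfrac\mu{4c}\right\}.$$

The partial derivatives $W_F=\varphi'(\zeta)\ge0$ and $W_Y=\varphi(\zeta)-(\zeta-\frac12)\varphi'(\zeta)$ are bounded, and the second derivatives are $O(1/Y)$. So $W$ is nonnegative, Lipschitz, and nondecreasing in $F$. Expanding both sides shows that, for every real $v$,

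$$2vW_Y+v^2W_F=-P_\varphi+(v-\zeta)(2\varphi+\varphi')+(v-\zeta)^2\varphi'. \tag{11}$$

Since $Y(1+|\zeta|)\ge(Y+|F|)/2$, inequality (9) gives

$$Y(P_\varphi+\varepsilon D_\varphi)+\mu_0\varepsilon Y\le-\tfrac\mu4(Y+|F|),\qquad\varepsilon\in\mathcal I. \tag{12}$$

At $Y=0$, the expressions $YP_\varphi$, $YD_\varphi$ and $Y\varphi'$ are defined by continuity.

### B. Analysis of the Primal-Dual Flow

The mechanism is easiest to see in continuous time, where the result is exact.

**Theorem 4.2 (Time-Varying Gain):** Let $1<R<\infty$ and $c>0$. The system

$$\dot x=-(\nabla f(x)+A^{\mathsf T}\lambda),\qquad\dot\lambda=\varepsilon(t)\frac{m^2}{\sigma_{\max}^2}(Ax-b)$$

is globally exponentially stable for every problem in $\mathcal P$ and every measurable $\varepsilon(t)\in[c/R,c]$ if and only if $c<c_R$.

The stability region thus depends on neither $L$ nor $\sigma_{\min}$.

*Proof:* Necessity follows by repeating the switching in Lemma 3.1. For sufficiency, normalize the problem and rescale time by $m$. Put

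$$Y=\|x\|^2,\qquad F=f(x)+\lambda^{\mathsf T}Ax,\qquad p=\nabla f(x)+A^{\mathsf T}\lambda,$$

and $V=\|\lambda\|^2+W(Y,F)+\mu_0F$. Since $F\ge\|x\|^2/2-\|\lambda\|\|x\|$,

$$V\ge\tfrac12\|\lambda\|^2+\tfrac{\mu_0}4\|x\|^2. \tag{13}$$

Suppose $Y>0$, and let $v=x^{\mathsf T}p/Y$. Then $\|p\|^2\ge v^2Y$, and strong convexity gives $v\ge\zeta$. Along trajectories,

$$\dot Y=-2vY,\qquad\dot F\le-\|p\|^2+\varepsilon Y,\qquad\tfrac d{dt}\|\lambda\|^2=2\varepsilon(F-f(x))\le2\varepsilon Y(\zeta-1).$$

By (11), $\dot W\le Y(P_\varphi+\varepsilon\varphi')$. Now (12) yields

$$\dot V\le-\tfrac\mu4(Y+|F|)-\mu_0\|p\|^2 .$$

This also holds at almost every time with $Y=0$, because then $F=0$, $\dot\lambda=0$, and $W$ is at its minimum. Since $\sigma_{\min}\|\lambda\|\le\|p\|+\kappa\|x\|$, the right side is at most a fixed negative multiple of $V$. Together with (13) and $V=O(\|\xi\|^2)$, this proves exponential stability. ∎

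### C. Analysis of the Inner-Loop Method

**Theorem 4.3 (Convergence for All Schedules):** Fix $R\in(1,\infty]$, $c\in(0,c_R)$, $a\in(0,2)$ and $\eta\in(0,1)$. There is $\delta=\delta(R,c,a,\eta)>0$ with the following property. If

$$N/\kappa\le\delta,\qquad0<\alpha\le a/L,\qquad\beta\bar L=cN\alpha m,\qquad\tau\in[0,1],$$

then each problem in $\mathcal P$ has a continuous function $V$, bounded above and below by positive multiples of $\|\xi-\xi_\star\|^2$, such that

$$V(\xi^+)\le\big(1-2(1-\eta)\beta\bar m\big)V(\xi)$$

for every round with length in $[N,RN]$. In particular, $\rho_{N,R}\le1-(1-\eta)\beta\bar m$. If $R=\infty$, then $V$ also does not increase under a single primal step.

This is not a small-step consequence of Theorem 4.2. The product $\alpha L$ may be close to $2$, so the iterates need not follow the flow. We make two changes to $(Y,F)$. We measure distance at the midpoint of the next primal step, which cancels oscillations in stiff directions. We also shift the origin by $A^{\mathsf T}\lambda/\kappa$, which gives the sharp rate.

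In normalized variables, put $u=A^{\mathsf T}\lambda$, $p=\nabla f(x)+u$, and

$$\begin{gathered}w=x+\frac u\kappa,\qquad z=w-\frac\alpha2p,\qquad Y=\|z\|^2,\qquad F=f(x)+u^{\mathsf T}x+\frac{\|u\|^2}{2\kappa},\\ V=\|\lambda\|^2+W(Y,F)+\mu_0F.\end{gathered}\tag{14}$$

This $V$ satisfies (13) and is $O(\|\xi\|^2)$. Below, $C$ denotes constants that depend only on $(R,c,a)$.

**Lemma 4.4 (Primal Phase):** Take $\ell\ge1$ primal steps with $\lambda$ fixed and $\alpha\le a/\kappa$, and index the quantities in (14) by $i=0,\dots,\ell$. Put $h=\ell\alpha$ and $\Delta=F_0-F_\ell\ge0$, and write $Y,F,\zeta$ for the final values. If $h$ is smaller than a constant depending only on $(R,c,a)$, then

$$h\|p_\ell\|^2\le h\|p_{\ell-1}\|^2\le C\Delta,\qquad\|z_0-z_\ell\|^2\le h\Delta, \tag{15}$$

$$W_\ell-W_0\le hYP_\varphi(\zeta)+Ch^{1/5}(\Delta+hY). \tag{16}$$

If $R=\infty$ and $\ell=1$, then also $V_1\le V_0$.

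*Proof:* By (2), the norms $\|p_i\|$ are nonincreasing and $\alpha\sum_{i=0}^\ell\|p_i\|^2\le C\Delta$. This gives the first part of (15). By Cauchy–Schwarz, it also gives

$$\|z_\ell-w_i\|\le\alpha\sum_{j=0}^\ell\|p_j\|\le C\sqrt{h\Delta}. \tag{17}$$

By (1) and $1/(2\kappa)\ge\alpha/4$,

$$F_i-F_{i+1}\ge\alpha p_i^{\mathsf T}p_{i+1}+\tfrac\alpha4\|p_i-p_{i+1}\|^2=\tfrac\alpha4\|p_i+p_{i+1}\|^2=\tfrac1\alpha\|z_i-z_{i+1}\|^2 .$$

Hence $d=z_0-z_\ell$ satisfies $\|d\|^2\le h\Delta$, which completes (15).

By smoothness, the function $F$ is nonpositive at $x=-u/\kappa$. Strong convexity therefore gives $p_i^{\mathsf T}w_i\ge F_i+\|w_i\|^2/2$. Here $F_i\ge F$, and $\|w_i\|^2\ge Y-C(\Delta+hY)$ by (17). The vector $d$ is a combination of $p_0,\dots,p_\ell$ with weights in $[0,\alpha]$ that sum to $h$. Using (17) again,

$$J:=z_\ell^{\mathsf T}d\ge h(F+Y/2)-Ch(\Delta+hY). \tag{18}$$

We also have

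$$J^2\le hY\Delta,\qquad Y_0=Y+2J+\|d\|^2,\qquad F_0=F+\Delta .$$

Put $K=h^{-1/5}$ and consider two cases.

*Case $\Delta\ge K^2hY$.* Then $|J|\le\Delta/K$. Since $W$ is Lipschitz and nondecreasing in $F$,

$$W_\ell-W_0\le C|Y_0-Y|\le C\Delta/K .$$

From its definition, $P_\varphi(\zeta)\ge-C\max\{\zeta,0\}$. So (18) gives $-hYP_\varphi\le C\Delta/K+Ch(\Delta+hY)$. Adding these two bounds proves (16).

*Case $\Delta<K^2hY$.* Then $Y>0$, and $v=J/(hY)$ satisfies $v^2hY\le\Delta$. Also $|Y_0-Y|+\Delta\le4K^2hY\le Y/2$. Taylor expansion at $(Y,F)$, with $W_F\ge0$, gives

$$W_0-W_\ell\ge hY(2vW_Y+v^2W_F)-Ch\Delta-CK^4h^2Y .$$

By (18), $hY(v-\zeta)\ge-Ch(\Delta+hY)$. Now (11) proves (16), since $K^4h=h^{1/5}$.

Finally, let $R=\infty$ and $\ell=1$. If $W_1=0$, then $V_1\le V_0$ is immediate. Otherwise $\zeta>\zeta_0$, and (18) gives

$$\zeta_0hY\le\sqrt{hY\Delta}+Ch(\Delta+hY).$$

So $hY\le C\Delta$ for small $h$. Since $P_\varphi\le0$, (16) yields $W_1-W_0\le Ch^{1/5}\Delta\le\mu_0\Delta$, and hence $V_1\le V_0$. ∎

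*Proof of Theorem 4.3:* We use $V$ from (14). A round of length $\ell$ consists of $\ell-N$ primal steps followed by a round of length $N$. When $R=\infty$, the last claim of Lemma 4.4 therefore lets us assume $\ell=N$. In all cases, $h=\ell\alpha=O(\delta)$, $1/\kappa\le\delta$, and $\varepsilon:=\beta/h\in\mathcal I$.

Let $x,p,z,Y,F,\zeta$ be the values after the primal phase and before the dual update. Put

$$U=\|u\|^2/\kappa,\qquad\Gamma=\Delta+h(Y+|F|+U).$$

We write $o(\Gamma)$ for a term bounded by $\Gamma$ times a number that depends only on $(R,c,a,\delta)$ and tends to zero with $\delta$.

We have $x-z=\alpha p/2-u/\kappa$ and $\tilde x-x=(1-\tau)\alpha p_{\ell-1}$. By (15), $h\|x-z\|^2+h\|\tilde x-z\|^2=o(\Gamma)$. Hence

$$h\|x\|^2=hY+o(\Gamma),\qquad h\|\tilde x\|^2=hY+o(\Gamma).$$

In particular, each of the vectors $x,\tilde x,z,p,p_{\ell-1}$ and $u/\sqrt\kappa$ has norm at most $C\sqrt{\Gamma/h}$. All error terms below follow from these bounds.

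The dual update changes $u$ by a vector of norm at most $\beta\|\tilde x\|$, and changes $z$ by $(1/\kappa-\alpha/2)(u^+-u)$. Thus $Y^+=Y+o(\Gamma)$, and

$$F^+-F=(u^+-u)^{\mathsf T}\Big(x+\frac u\kappa\Big)+\frac{\|u^+-u\|^2}{2\kappa}\le\beta Y+o(\Gamma). \tag{19}$$

Since $W$ is Lipschitz and nondecreasing in $F$, and $\varphi''$ is bounded,

$$W^+\le W(Y,F+\beta Y)+o(\Gamma)=W(Y,F)+\beta Y\varphi'(\zeta)+o(\Gamma). \tag{20}$$

Next, because $\alpha\sqrt\kappa\le2/\sqrt\kappa$,

$$\|\lambda^+\|^2-\|\lambda\|^2=2\beta u^{\mathsf T}x+o(\Gamma)=\beta\big(2F-U-2f(x)\big)+o(\Gamma).$$

Applying (1) to the convex, $\kappa$-smooth function $f-\frac12\|\cdot\|^2$ gives

$$2f(x)\ge\|x\|^2+\frac{\|p-x-u\|^2}\kappa\ge\|x\|^2+U-\frac{2\|u\|\|p-x\|}\kappa .$$

Therefore

$$\|\lambda^+\|^2-\|\lambda\|^2\le\beta(2F-Y)-2\beta U+o(\Gamma). \tag{21}$$

Note that $Y\varphi'+2F-Y=YD_\varphi$. Combining (16) and (19)–(21), and then using (12), we obtain

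$$\begin{aligned}V(\xi^+)-V(\xi)&\le hY(P_\varphi+\varepsilon D_\varphi)+\mu_0(\beta Y-\Delta)-2\beta U+o(\Gamma)\\&\le-\tfrac\mu4h(Y+|F|)-\mu_0\Delta-2\beta U+o(\Gamma).\end{aligned}$$

By (15), $V(\xi)\le\|\lambda\|^2+C(Y+|F|+\Delta)$. Since $\bar m\|\lambda\|^2\le U$ and $\bar m\le1/\kappa$, this gives $\beta\bar mV(\xi)\le\beta U+o(\Gamma)$. Consequently

$$V(\xi^+)-\big(1-2(1-\eta)\beta\bar m\big)V(\xi)\le-\tfrac\mu4h(Y+|F|)-\mu_0\Delta-2\eta\varepsilon hU+o(\Gamma).$$

As $\varepsilon\ge\min\mathcal I>0$, the first three terms sum to at most a fixed negative multiple of $\Gamma$. The right side is therefore nonpositive for small $\delta$. ∎

## V. Limits of Composite Analysis and Comparison of Rates

### A. Arbitrary Composite Functions

Return to the method with fixed length $N$. We say that a rate $\rho$ has a *primal-monotone certificate* if, for some $(\alpha,\beta,\tau)$, every problem in $\mathcal P$ has a real-valued function $V$ such that:

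1. $V(\xi)$ is at least a positive multiple of $\|\xi-\xi_\star\|$;
2. a single primal step never increases $V$;
3. $V(\xi^+)\le\rho V(\xi)$ for a round of length $N$.

Quadratic functions are covered by taking square roots. Property 2 holds for every function $\Phi(V_1(x,\lambda),V_2(\lambda))$ in which $V_1$ is nonincreasing along the primal subsystem and $\Phi$ is nondecreasing in its first argument. This includes the functions constructed in [1], [3], [4]. Let $\rho_N^{\rm cert}$ be the infimum of the rates that have such a certificate.

**Theorem 5.1 (Optimal Rates):** Fix $R\in(1,\infty]$. As $N/\kappa\to0$, uniformly in $\sigma_{\max}/\sigma_{\min}$,

$$\inf_{\alpha,\beta,\tau}\rho_{N,R}=1-(2c_R+o(1))\frac N{\kappa\bar\kappa},\qquad\rho_N^{\rm cert}=1-(2c_\infty+o(1))\frac N{\kappa\bar\kappa}.$$

Both statements remain true when $\tau$ is fixed at any value in $[0,1]$.

Extrapolation with $\tau\in[0,1]$ therefore does not affect the leading term. For large $\kappa$, no choice of subsystem Lyapunov functions can recover the fixed-length rate (5).

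*Proof:* The first formula follows from Theorem 3.3 and from Theorem 4.3 with $\alpha=a/L$, taking $a$ close to $2$, $c$ close to $c_R$, and $\eta$ small.

By properties 2 and 3, a certificate contracts by the factor $\rho$ over every round of length at least $N$. Hence $\rho\ge\rho_{N,\infty}(\alpha,\beta,\tau)$. Conversely, Theorem 4.3 with $R=\infty$ shows that the square root of (14) is a certificate. ∎

### B. The Sum-of-Norms Function

The rate in [1] is optimized over the two subsystem inequalities derived there. The function (4) itself can do better, although it falls short of Theorem 5.1.

**Proposition 5.2 (Limit of $V_\omega$):** For the simultaneous method, let $\rho_{\rm s}$ be the infimum of all $\rho$ such that, for some $\alpha,\beta,\omega>0$, $V_\omega(\xi^+)\le\rho V_\omega(\xi)$ holds on all of $\mathcal P$. Then

$$\frac1{8(\kappa+1)\bar\kappa^{3/2}}\le1-\rho_{\rm s}\le\frac4{\kappa\bar\kappa^{3/2}} .$$

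*Proof:* Put $y=x-\nabla f^*(-A^{\mathsf T}\lambda)$ and $G=-A\nabla f^*(-A^{\mathsf T}\lambda)$, so that $\lambda^+=\lambda-\beta G+\beta Ay$. Choose

$$\alpha=\frac2{\kappa+1},\qquad\omega=2\sqrt{\bar\kappa},\qquad\beta=\frac1{(\kappa+1)\omega}.$$

The vector $G$ is the gradient of a function in $S(1/\bar\kappa,1)$ minimized at zero, so $2\lambda^{\mathsf T}G\ge\|G\|^2+\|\lambda\|^2/\bar\kappa$. For $\lambda\ne0$, using $\beta\le1/2$ and then the AM–GM inequality,

$$\|\lambda-\beta G\|\le\|\lambda\|-\beta\left(\frac{\|G\|^2}{4\|\lambda\|}+\frac{\|\lambda\|}{2\bar\kappa}\right)\le\left(1-\frac\beta{4\bar\kappa}\right)\|\lambda\|-\frac\beta\omega\|G\| .$$

The resulting bound also holds at $\lambda=0$. Moreover, $\|y^+\|\le\rho_{\rm g}\|y\|+\beta(\|G\|+\|y\|)$. The terms in $\|G\|$ cancel, leaving

$$V_\omega(\xi^+)\le(\rho_{\rm g}+\beta+\beta\omega)\|y\|+\left(1-\frac\beta{4\bar\kappa}\right)\omega\|\lambda\| .$$

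The first coefficient is at most $1-\frac1{2(\kappa+1)}\le1-\frac\beta{4\bar\kappa}$. This proves the left inequality.

For the right inequality, suppose that $V_\omega$ contracts with factor $\rho<1$ on the problem

$$f(x)=\tfrac12(x_1^2+\kappa x_2^2+\kappa x_3^2),\qquad Ax=(x_1,\sigma_{\min}x_2).$$

We test four states.

- The state $y=(0,0,1)$, $\lambda=0$ gives $\alpha<2/\kappa$.
- The state $y=(1,0,0)$, $\lambda=0$ gives $1-\alpha+\beta+\omega\beta\le1$, so $\omega\beta\le\alpha$.
- The state $y=0$, $\lambda=(t,1)$, with $t=\bar\kappa^{-1/2}$, gives $\|y^+\|\ge\beta t$ and $\|\lambda^+\|\ge\lambda^{\mathsf T}\lambda^+/\|\lambda\|\ge\|\lambda\|-2\beta t^2$. So $\omega\ge\sqrt{\bar\kappa}/2$.
- The state $y=0$, $\lambda=(0,1)$ gives $1-\rho\le\beta/\bar\kappa$.

Together these yield $1-\rho\le4/(\kappa\bar\kappa^{3/2})$. ∎

### C. Comparison

The table collects the values of $1-\rho$ for $N=1$ as $\kappa\to\infty$. Decimal constants are rounded.

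| Setting | $1-\rho$ | Source |
|---|---|---|
| Published bound from (4) | $\sim0.5/(\kappa\bar\kappa^2)$ | [1] |
| Best bound from (4) | $\Theta(1/(\kappa\bar\kappa^{3/2}))$ | Proposition 5.2 |
| Sum of suboptimalities | $\ge1/(72\kappa\bar\kappa)$ | [4] |
| Best primal-monotone certificate | $\sim6.09/(\kappa\bar\kappa)$ | Theorem 5.1 |
| Optimal rate, arbitrary lengths | $\sim6.09/(\kappa\bar\kappa)$ | Theorem 5.1 |
| Optimal rate, lengths one or two | $\sim57.7/(\kappa\bar\kappa)$ | Theorem 5.1 |
| Length exactly one | $\ge1/(8\bar\kappa)$ | [5] |

## VI. Conclusion

For inner loops that are short compared with $\kappa$, we have determined the leading term of the best rate that composite Lyapunov analysis can certify. It agrees with the true optimal rate when extra primal steps may be inserted at will. The remaining gap to the fixed-length rate is thus the cost of that robustness, and allowing just two different lengths already incurs it in order of magnitude.

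The sharp discrete-time constants are asymptotic, and we have not made $\delta$ explicit. The exact threshold when $N$ is comparable to $\kappa$ remains open here, as does the rate under random rather than adversarial schedules.
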